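# Optimal Rates and the Curse of Dimensionality for Neural Approximate Solutions to Stochastic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of sigmoidal units that one-hidden-layer networks need to control a finite-horizon stochastic system is investigated, jointly in the loss in performance and in the number $d$ of state variables. For nonlinear systems with $\mathcal C^s$ data and nondegenerate interior optimal controls, $n$ logistic units give a loss $O(n^{-2(s-1)/d})$, and this exponent is optimal. At the smoothness for which Gnecco and Sanguineti obtained $O(n^{-1/2})$, the loss is $O(n^{-1-3/d})$. When the derivatives of the data obey dimension-independent bounds, an exact criterion is proved. The number of units needed for each fixed accuracy is polynomial in $d$ if the bounds are quasi-analytic. Otherwise it is exponential for all small accuracies, whatever the sigmoid and the weights. For a given initial distribution and a fixed number of controls, the polynomial bound needs no convexity, interiority or continuity of the optimal controls. A bilinear example shows that nondegeneracy cannot be omitted from the uniform rates, including the earlier one.

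**Keywords:** stochastic optimal control, finite horizon, neural networks, optimal rates, curse of dimensionality, quasi-analytic classes.

## 1 Introduction

Reservoirs, inventories, portfolios and communication networks are all managed through sequences of decisions taken under uncertainty. The optimal closed-loop control functions are rarely available explicitly, and a common remedy is to optimize over neural networks. One then needs to know how large the networks must be, particularly when there are many state variables.

We consider $N$-stage problems and networks with one hidden layer. Our starting point is the work of Gnecco and Sanguineti [12]. For bilinear systems with convex costs of class $\mathcal C^s$, $s\ge\lfloor d/2+3\rfloor$, their Theorem 4.3 bounds the loss of networks with $n$ units by $O(n^{-1/2})$. The constants in that bound are not estimated, so it leaves the growth of $n$ with $d$ undetermined. Its proof rests on the nondegeneracy of the minima in the dynamic programming equation.

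We retain this nondegeneracy, allow general nonlinear systems and nonconvex costs, and estimate from both sides the number $W$ of units needed for a loss $\varepsilon$. For logistic units the results are as follows.

| Bounds on the data | Number of units |
|---|---|
| $\mathcal C^s$, with $s\ge2$ and $d$ fixed | $W\asymp\varepsilon^{-d/(2s-2)}$, up to a logarithm |
| $\mathcal C^\infty$, not quasi-analytic | $\ln W\asymp d$ for each small $\varepsilon$ |
| quasi-analytic | $W$ is polynomial in $d$ for each $\varepsilon$ |
| analytic | $\ln W\asymp\ln\binom{d+\lceil\ln(1/\varepsilon)\rceil}{d}$, jointly in $d\ge2$ and small $\varepsilon$ |

We also show that nondegeneracy does not follow from the hypotheses of [12], and that Theorem 4.3 there fails without it. Nevertheless, for a given initial distribution and control dimension, the same criterion for polynomial growth holds with no hypothesis on the optimal controls.

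Among later works, Huré et al. [16] and Bokanowski et al. [7] bound the loss in terms of the error in approximating feedback functions. The latter treat general Lipschitz problems, but obtain no rate in the size of the network. He, Filipović and Gonon [13] obtain $O(n^{-1/2})$ for random-feature policies. They assume a Fourier condition on the benchmark policy, and their constant is polynomial in $d$ provided that the constants in this condition are. Feng and Lu [11] study Hamilton–Jacobi–Bellman equations in Barron spaces. Jentzen, Kleinberg and Kruse [17] treat deep networks, finitely many actions, and data that networks can themselves approximate. Here the data are restricted only by bounds on their derivatives, and the upper bounds come with lower bounds.

For function approximation in a fixed dimension, the relevant exponents are due to Mhaskar [22], Maiorov [20], and Maiorov and Meir [21], whose methods we adapt with control of the dimension. Obstacles to dimension-free polynomial approximation go back to Nemirovskii and Semenov [24]. For numerical integration, a contrast between Gevrey and analytic bounds appears in [14]; see also [28] for approximation. The sources of the other tools are indicated where they are used.

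Section 2 sets up the problem, and Section 3 gives dimension-independent smoothness and loss estimates. The main results are in Section 4 and are discussed in Section 5. The longer proofs are deferred to the Appendix.

## 2 The stochastic optimal control model

The state evolves according to
$$x_{t+1}=f_t(x_t,u_t,\xi_t),\qquad t=0,\dots,N-1,\tag{1}$$
where $x_t\in X_t\subset\mathbb R^d$, $u_t\in U_t\subset\mathbb R^m$, and $f_t$ takes values in $X_{t+1}$. The random vectors $\xi_t$ are independent and have arbitrary laws. All functions are Borel measurable. A closed-loop control function $g_t$ is *admissible* if it maps $X_t$ into $U_t$.

**Problem SOCP.** *Given the initial state or its law, minimize over admissible $g_0,\dots,g_{N-1}$ the cost*
$$\mathbb E\Big\{\sum_{t=0}^{N-1}h_t(x_t,g_t(x_t),\xi_t)+h_N(x_N)\Big\}.$$

Under Assumption 3.1 (i,ii) below, the optimal cost-to-go functions satisfy $J_N^\circ=h_N$ and
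$$J_t^\circ(x)=\min_{u\in U_t}Q_t(x,u),\qquad Q_t(x,u):=\mathbb E\{h_t(x,u,\xi_t)+J_{t+1}^\circ(f_t(x,u,\xi_t))\}.\tag{2}$$
Let $\tilde J_t$ be the cost-to-go functions of admissible $\tilde g=(\tilde g_0,\dots,\tilde g_{N-1})$. As in [12], the *loss* is measured uniformly:
$$\mathcal L(\tilde g):=\max_t\|\tilde J_t-J_t^\circ\|.$$
Here $\|\cdot\|$ is the supremum of the Euclidean norm $|\cdot|$ over the domain. We write $B^d$ for the closed unit ball of $\mathbb R^d$ and $S^d$ for the unit sphere of $\mathbb R^{d+1}$.

## 3 Loss in performance of suboptimal solutions

On a compact convex set with nonempty interior, a map is of class $\mathcal C^s$ if its derivatives up to order $s$ extend continuously from the interior. Equivalently, by Whitney's theorem, it has a $\mathcal C^s$ extension. We put
$$[F]_k:=\frac1{k!}\sup_x\ \sup_{|e_1|,\dots,|e_k|\le1}|D^kF(x)[e_1,\dots,e_k]|.$$

**Definition 3.1** *A* weight sequence *is a positive sequence $w=(w_k)_{k\ge0}$ with $w_0=w_1=1$ and $w_k^2\le w_{k-1}w_{k+1}$. It is* quasi-analytic *if*
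$$\sum_{k\ge1}\frac{w_{k-1}}{k\,w_k}=\infty.$$
*For $s\le\infty$, we denote by $\mathcal C^s(w,R)$ the class of $\mathcal C^s$ maps with $[F]_k\le R^kw_k$ for all integers $1\le k\le s$.*

This is the Denjoy–Carleman condition. It holds for analytic bounds, $w\equiv1$, and for $w_k=\prod_{j=1}^k\ln(e-1+j)$. It fails for the Gevrey bounds $w_k=(k!)^\gamma$, $\gamma>0$.

Weight sequences are nondecreasing. The shifted sequence defined by $w'_0=1$ and $w'_k=w_{k+1}/w_2$ for $k\ge1$ is again a weight sequence, and it is quasi-analytic exactly when $w$ is.

Fix $N\ge1$, $L\ge2$, $\alpha\in(0,1/2]$, $\rho\in(0,1]$ and a weight sequence $w$. Unless stated otherwise, **the positive constants $c,C,R,\varepsilon_0$ depend only on these five quantities**. In particular, they do not depend on $d$, $m$, $s$ or the noise. Their values may change from line to line.

**Assumption 3.1** *Let $s\in\{2,3,\dots,\infty\}$.*

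*(i) The sets $X_t\subset B^d$ and $U_t\subset B^m$ are compact and convex. Each $X_t$ has nonempty interior, and each $U_t$ contains a ball of radius $\rho$.*

*(ii) The costs are bounded. The maps $f_t(\cdot,\cdot,\xi)$, $h_t(\cdot,\cdot,\xi)$ and $h_N$ belong to $\mathcal C^s(w,L)$ for all $t$ and $\xi$.*

*(iii) There are continuous minimizers $g_t^\circ:X_t\to U_t$ in (2) such that, for $x\in\operatorname{int}X_t$,*
$$g_t^\circ(x)\in\operatorname{int}U_t,\qquad \nabla^2_{uu}Q_t(x,g_t^\circ(x))\succeq\alpha I.$$

The Hessian in (iii) exists by the backward induction that proves Theorem 3.1. For finite $s$, items (i,ii) merely normalize a problem on convex bodies whose data have bounded derivatives: they hold after rescaling, with $w\equiv1$ and suitable $L,\rho$.

Continuity and interiority are also assumed in [12], and the Hessian bound is inequality (31) there. It follows from $\nabla^2_{uu}h_t\succeq\alpha I$ whenever $f_t$ is affine in $u$ and $J_{t+1}^\circ$ is convex. This covers linear systems with convex costs, and every bilinear system for which the convexity asserted in [12, Theorem 3.2] holds.

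**Theorem 3.1** *Under Assumption 3.1, there is $R$ such that $Q_t,J_t^\circ\in\mathcal C^s(w,R)$ and $g_t^\circ\in\mathcal C^{s-1}(w',R)$ for all $t$.*

The next statement replaces the linear error propagation of [12, Theorem 3.1]. Its first part is the performance difference identity [18]. The quadratic behaviour in the second part is a familiar principle; see, e.g., [27].

**Theorem 3.2** *Let Assumption 3.1 (i,ii) hold, and let $\tilde x_i$ be the states generated by admissible $\tilde g$ from $\tilde x_t=x$. Then*
$$\tilde J_t(x)-J_t^\circ(x)=\sum_{i=t}^{N-1}\mathbb E\{Q_i(\tilde x_i,\tilde g_i(\tilde x_i))-J_i^\circ(\tilde x_i)\}.\tag{3}$$
*If (iii) also holds, then*
$$\mathcal L(\tilde g)\le C\sum_t\|\tilde g_t-g_t^\circ\|^2.\tag{4}$$

## 4 Suboptimal solutions via one-hidden-layer networks

**Definition 4.1** *A* sigmoid *is a bounded Borel function $\sigma:\mathbb R\to\mathbb R$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. It is* smooth *if it is of class $\mathcal C^\infty$. The* logistic *sigmoid is $1/(1+e^{-y})$. A* network with $n$ units *is a map*
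$$G(x)=c_0+\sum_{i=1}^nc_i\,\sigma(\langle a_i,x\rangle+b_i),\qquad a_i\in\mathbb R^d,\ b_i\in\mathbb R,\ c_i\in\mathbb R^m.$$
*We denote by $W_\sigma(\varepsilon,d,s)$ the least $n\ge1$ such that every problem satisfying Assumption 3.1, with state dimension $d$ and any $m$, has admissible networks $\tilde g_t$ with $n$ units each and $\mathcal L(\tilde g)\le\varepsilon$.*

Thus the $m$ components share their units, and the weights are unrestricted. We begin with two approximation lemmas. In both, $X$ and $U$ are as in Assumption 3.1 (i), and $F:X\to U$.

**Lemma 4.1** *(a) If $F\in\mathcal C^r$, $r\ge1$, then for every integer $\ell\ge1$ there is a polynomial map $P$ of degree at most $(d+r)\ell$ with $\|F-P\|\le(80/\ell)^r[F]_r$.*

*(b) Let $v$ be a weight sequence, $R>0$, and $F\in\mathcal C^k(v,R)$. Suppose that $1\le q<k$ and*
$$\sum_{j=q+1}^k\frac{v_{j-1}}{j\,v_j}\ge2eR.\tag{5}$$
*Then there are numbers $\omega_j$, depending only on $v,R,k,q$, such that for any $x^*\in X$ the polynomial*
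$$P(x)=\sum_{j<k}\omega_jD^jF(x^*)[x-x^*,\dots,x-x^*]$$
*satisfies $\|F-P\|\le e^{-q}$.*

**Lemma 4.2** *Let $\eta>0$, and let $P$ be a polynomial map of degree at most $k$ with $\|F-P\|\le\eta$. If $\sigma$ is smooth, there is a network $G:X\to U$ with $\binom{d+k}{d}$ units and $\|F-G\|\le6\eta/\rho$. If $\sigma$ is any sigmoid and $P$ is as in Lemma 4.1 (b), the same holds with at most $C'd^{2k}$ units, where $C'$ depends only on $v,R,k,q,\eta,\sigma$.*

Our first main result determines the rate for finite smoothness.

**Theorem 4.1** *Let $2\le s<\infty$, $0<\varepsilon<1$ and $H:=\varepsilon^{-1/(2s-2)}$.*

*(a) For every smooth sigmoid,*
$$W_\sigma(\varepsilon,d,s)\le\big(C\,(1+s/d)\,w_s^{1/(s-1)}H\big)^d.$$

*(b) For the logistic sigmoid, $W_\sigma(\varepsilon,d,s)\ge(cH)^d/\ln(eH)$.*

*(c) For every sigmoid and $d\ge2$, $W_\sigma(\varepsilon,d,s)\ge s^{-3}(cH)^{d-1}/\ln(eH)$.*

**Proof of (a).** Put $r=s-1$. Theorem 3.1 gives $[g_t^\circ]_r\le R^rw_s$. By Lemmas 4.1 (a) and 4.2 and by (4), there are admissible networks with
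$$\binom{d+(d+r)\ell}{d}\le\big(e+e(1+r/d)\ell\big)^d$$
units and loss at most $C(80R/\ell)^{2r}w_s^2$. Take $\ell=\lceil Cw_s^{1/r}H\rceil$ with $C$ large. Parts (b) and (c) are proved in the Appendix. □

**Corollary 4.1** *For a problem satisfying Assumption 3.1 with $s<\infty$, networks with $n$ smooth sigmoidal units attain the loss $O(n^{-2(s-1)/d})$. If $s\ge\lfloor d/2+3\rfloor$, this is $O(n^{-1-3/d})$, and every sigmoid attains $O(n^{-1})$. The implied constants may depend on the problem.*

**Proof.** Only the last rate needs an argument. By Barron's results [4, 5], a $\mathcal C^{\lfloor d/2\rfloor+2}$ function on a convex body is approximated uniformly within $O(n^{-1/2})$ by $n$ units of any sigmoid; see also the proof of [12, Theorem 4.2]. Apply this to each component of $g_t^\circ$, with $\lfloor n/m\rfloor$ units. Restore admissibility by the last step of the proof of Lemma 4.2, and use (4). □

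In particular, logistic networks attain the rate $n^{-1/2}$ of [12] uniformly over the class if and only if $s\ge d/4+1$.

The second main result concerns the dependence on the dimension.

**Theorem 4.2** *(a) Let $w$ be quasi-analytic. For every $\varepsilon>0$ there is $k=k(\varepsilon)$ such that, for all $d$ and all $s>k$,*
$$W_\sigma(\varepsilon,d,s)\le\binom{d+k}{d}\ \text{ for smooth }\sigma,\qquad W_\sigma(\varepsilon,d,s)\le C_{\varepsilon,\sigma}\,d^{2k}\ \text{ for every }\sigma.$$

*(b) If $w$ is not quasi-analytic, then $W_\sigma(\varepsilon,d,s)\ge c\,e^{d/9}$ for all $\varepsilon\le\varepsilon_0$, all $d$, all $s\le\infty$ and every sigmoid.*

*(c) Let $w\equiv1$, let $\sigma$ be smooth, and put $k_\varepsilon=\lceil\ln(1/\varepsilon)\rceil$. For $d\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$\binom{d+k_\varepsilon}{d}^{c}\le W_\sigma(\varepsilon,d,\infty)\le\binom{d+k_\varepsilon}{d}^{C}.$$

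**Proof of the upper bounds.** We may assume $\varepsilon<1$. Take $q=\lceil C+\frac12\ln(1/\varepsilon)\rceil$. Since $w'$ is quasi-analytic, (5) holds with $v=w'$, the constant $R$ of Theorem 3.1, and some $k$. Lemmas 4.1 (b) and 4.2, together with (4), give (a).

If $w\equiv1$, then (5) holds with $k=\lceil(q+1)e^{2eR}\rceil\le Ck_\varepsilon$. The upper bound in (c) follows because, for integers $j\ge1$,
$$\binom{d+jk}{d}=\prod_{i=1}^d\Big(1+\frac{jk}i\Big)\le\binom{d+k}{d}^j.\tag{6}$$
The lower bounds are proved in the Appendix. □

Consequently, along any sequence $s(d)\to\infty$, such as $s(d)=\lfloor d/2+3\rfloor$, **the number of units grows polynomially in $d$ for every fixed accuracy if and only if $w$ is quasi-analytic.**

We now examine Assumption 3.1 (iii). In [12] the Hessian bound is deduced from the convexity of $J_{t+1}^\circ$. However, the term $\nabla J_{t+1}^\circ\cdot\nabla^2_{xu}f_t$ is missing from the off-diagonal blocks of the matrix (34) there, and bilinear systems need not preserve convexity. The conclusion itself is affected.

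**Theorem 4.3** *For every even $d\ge6$ there is a bilinear problem with $N=2$ and $m=1$ that satisfies Assumption 3.1 of [12] for every $s$ and has the following property. For no sigmoid and no $\gamma>16/(d-4)$ do admissible networks with $n$ units attain the loss $O(n^{-\gamma})$. In particular, [12, Theorem 4.3] fails as stated for even $d\ge38$.*

For the cost of Problem SOCP itself, item (iii) can be dropped altogether. In the next theorem the optimal controls may be nonunique, discontinuous, or on the boundary of $U_t$.

**Theorem 4.4** *Consider problems that satisfy only Assumption 3.1 (i,ii).*

*(a) Let $w$ be quasi-analytic. For every $\varepsilon>0$ and $m$ there is $k=k(\varepsilon,m)$ with the following property. For every $d$, every such problem with $s\ge k$, and every initial law $\nu$, there are admissible networks with*
$$\int(\tilde J_0-J_0^\circ)\,d\nu\le\varepsilon.\tag{7}$$
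*They have at most $\binom{d+k}{d}$ units if $\sigma$ is smooth, and at most $C_{\varepsilon,m,\sigma}d^{2k}$ units for any $\sigma$.*

*(b) If $w$ is not quasi-analytic, then for every $d$ and $\varepsilon\le\varepsilon_0$ there are a problem with $m=1$, $s=\infty$ and a law $\nu$ for which (7) requires at least $c\,e^{d/9}$ logistic units.*

## 5 Discussion

Theorems 4.1 and 4.2 separate two questions. A rate in $n$ with a dimension-independent exponent requires only that $s$ be proportional to $d$. Avoiding exponential growth of the network requires quasi-analytic bounds. In particular, the constants $C_{t,j}$ of [12] must in general grow exponentially with $d$, even for linear systems and convex costs whose derivatives of each order are bounded independently of $d$.

The upper bounds in Theorems 4.1 and 4.2 are obtained through polynomials, which form a linear approximation scheme. The lower bounds therefore show that logistic networks do not improve the orders in the table of Section 1 over linear schemes. A separation of the kind suggested in [12, Section 5] needs more structure than bounds on derivatives.

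The results have some limits. A logarithm separates parts (a) and (b) of Theorem 4.1. The constants depend on the horizon. The polynomial bounds in $d$ have exponents that grow as $\varepsilon\to0$, which is unavoidable by Theorem 4.2 (c). Finally, we count units, and do not estimate the size of the weights or the cost of training.

## Appendix

### A.1 Smoothness and loss

Let $v$ be a weight sequence. The sequence $i\mapsto\ln v_{i+1}$ is convex and vanishes at $0$, so it is superadditive. Hence
$$v_jv_{k_1}\cdots v_{k_j}\le v_k\qquad\text{if }k_1+\dots+k_j=k,\ k_i\ge1.\tag{8}$$
Faà di Bruno's formula gives
$$[F\circ G]_k\le\sum_{j=1}^k[F]_j\sum_{k_1+\dots+k_j=k}\ \prod_i[G]_{k_i}.$$
The inner sum has $\binom{k-1}{j-1}$ terms. By (8),
$$F\in\mathcal C^s(v,R_1),\ G\in\mathcal C^s(v,R_2)\ \Longrightarrow\ F\circ G\in\mathcal C^s\big(v,(1+R_1)R_2\big).\tag{9}$$

**Proof of Theorem 3.1.** We use backward induction and the method of majorants, as in the ultradifferentiable implicit function theorem [19]. The claim holds for $J_N^\circ=h_N$. Suppose that it holds for $J_{t+1}^\circ$. By (9) and dominated convergence, $Q_t\in\mathcal C^s(w,R_0)$ for some $R_0\ge1$. Since $[\nabla Q_t]_k=(k+1)[Q_t]_{k+1}$, we have $\nabla Q_t\in\mathcal C^{s-1}(w',R_1)$ with $R_1=2R_0^2w_2$.

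Put $\Gamma(x)=(x,g_t^\circ(x))$. By (iii) and continuity, $\nabla_uQ_t\circ\Gamma=0$ and $\nabla^2_{uu}Q_t\circ\Gamma\succeq\alpha I$ on $X_t$. The implicit function theorem shows that $g_t^\circ$ is $\mathcal C^{s-1}$ in the interior. Its derivatives are polynomials in the derivatives of $Q_t$ and in $(\nabla^2_{uu}Q_t)^{-1}$, evaluated along $\Gamma$. They therefore extend continuously to $X_t$.

We have $[\Gamma]_1\le a:=1+R_1/\alpha$. For $2\le k\le s-1$, differentiate $\nabla_uQ_t\circ\Gamma=0$ $k$ times and isolate the term $\nabla^2_{uu}Q_t\,D^kg_t^\circ$. This gives
$$[\Gamma]_k\le\frac1\alpha\sum_{j=2}^kR_1^jw'_j\sum_{k_1+\dots+k_j=k}\ \prod_i[\Gamma]_{k_i}.$$
By (8) and induction on $k$, $[\Gamma]_k\le y_kw'_k$, where $y(z)=\sum_{k\ge1}y_kz^k$ solves
$$y=az+\frac{(R_1y)^2}{\alpha(1-R_1y)}.$$
This solution is analytic near $0$ by the inverse function theorem. Thus $y_k\le R_2^k$, with $R_2$ depending only on $R_1$ and $\alpha$. This proves the claim for $g_t^\circ$.

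Finally, $\nabla J_t^\circ=\nabla_xQ_t\circ\Gamma$ belongs to $\mathcal C^{s-1}(w',R_3)$ by (9). Hence $[J_t^\circ]_1\le R_0$, and $[J_t^\circ]_k\le R_3^{k-1}w'_{k-1}\le R_3^{k-1}w_k$ for $2\le k\le s$. This closes the induction. □

**Proof of Theorem 3.2.** By (2), the $i$-th term in (3) equals
$$\mathbb E\{h_i(\tilde x_i,\tilde g_i(\tilde x_i),\xi_i)+J_{i+1}^\circ(\tilde x_{i+1})-J_i^\circ(\tilde x_i)\},$$
so the sum telescopes. Under (iii), $\nabla_uQ_i(x,g_i^\circ(x))=0$. Taylor's formula then gives $0\le Q_i(x,u)-J_i^\circ(x)\le[Q_i]_2|u-g_i^\circ(x)|^2$, and (4) follows from Theorem 3.1. □

### A.2 Approximation lemmas

Dimension-explicit estimates by positive kernels on spheres go back to Newman and Shapiro [25]. We need a version for higher moments.

**Lemma A.1** *For integers $d,r,\ell\ge1$ there is a polynomial $\kappa$ of degree at most $(d+r)(\ell-1)$ with the following property. For each $z\in S^d$, $\kappa(\langle z,y\rangle)\,dy$ is a probability measure on $S^d$, under which the angle $\theta$ between $y$ and $z$ satisfies $\mathbb E\theta^r\le(80/\ell)^r$.*

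**Proof.** Put $p=d+r$ and
$$\kappa_0(\theta)=\left(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\right)^{2p}.$$
This is a polynomial of degree $p(\ell-1)$ in $\cos\theta$, and we let $\kappa$ be its normalization. On $[0,\pi]$ we have $\kappa_0\le\min\{1,(\pi/(\ell\theta))^{2p}\}$, and on $[0,1/\ell]$ we have $\kappa_0\ge(2/\pi)^{2p}$. Therefore
$$\int_0^\pi\theta^p\kappa_0\sin^{d-1}\theta\,d\theta\le2\Big(\frac\pi\ell\Big)^{p+d},\qquad\int_0^\pi\kappa_0\sin^{d-1}\theta\,d\theta\ge\Big(\frac2\pi\Big)^{3p}\frac{\ell^{-d}}d.$$
Since $2d\le2^p$, we get $\mathbb E\theta^p\le(\pi^5/(4\ell))^p\le(80/\ell)^p$. Jensen's inequality completes the proof. □

For $y\in S^d$, let $y'\in B^d$ consist of its first $d$ coordinates. For $x\in B^d$, put $\hat x=(x,\sqrt{1-|x|^2})$.

**Proof of Lemma 4.1.** (a) Let $z(y)$ be the point of $X$ nearest to $y'$, and let $T_y$ be the Taylor polynomial of $F$ of degree $r-1$ at $z(y)$. Set
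$$P(x)=\int_{S^d}\kappa(\langle\hat x,y\rangle)\,T_y(x)\,dy.$$
The polynomial $T_y$ does not depend on the sign of $y_{d+1}$, so the odd powers of $\sqrt{1-|x|^2}$ cancel. Thus $P$ is a polynomial of degree at most $(d+r)(\ell-1)+r-1$. For $x\in X$ we have $|x-z(y)|\le|x-y'|\le\theta$, whence $|F(x)-T_y(x)|\le[F]_r\theta^r$. Apply Lemma A.1.

(b) We use Bang's estimate [3], as presented in [23, Section 2], to control repeated Taylor expansion. Let $\varphi(\zeta)=F(x^*+\zeta(x-x^*))$ on $[0,1]$. Then
$$|\varphi^{(j)}|\le M_j:=(2R)^jj!\,v_j,\qquad0\le j\le k,$$
and the ratios $\mu_j=M_j/M_{j-1}$ are nondecreasing. By (5) there are steps $0\le\delta_i\le1/(e\mu_i)$, $q<i\le k$, with sum $1$. Put $\zeta_k=0$ and $\zeta_{i-1}=\zeta_i+\delta_i$. Define
$$a_{k,j}=\varphi^{(j)}(0)\quad(j<k),\qquad a_{i-1,j}=\sum_{l<i-j}a_{i,j+l}\frac{\delta_i^l}{l!}\quad(j<i-1).$$
We claim that $|\varphi^{(j)}(\zeta_i)-a_{i,j}|\le e^{j-i}M_j$ for $j<i$. This is trivial for $i=k$. If it holds for $i$, Taylor's formula gives
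$$|\varphi^{(j)}(\zeta_{i-1})-a_{i-1,j}|\le\sum_{l=0}^{i-j}e^{j+l-i}M_{j+l}\frac{\delta_i^l}{l!}\le e^{j-i}M_j\,e^{e\mu_i\delta_i}\le e^{j-i+1}M_j,$$
where the term $l=i-j$ bounds the remainder. Hence $|F(x)-a_{q,0}|\le e^{-q}$. Moreover, $a_{q,0}$ is a linear combination of the $\varphi^{(j)}(0)$ whose coefficients depend only on the steps. □

**Proof of Lemma 4.2.** For smooth $\sigma$ we follow Mhaskar [22]. A $\mathcal C^\infty$ function that is not a polynomial has a point $b$ at which neither it nor any derivative vanishes (see [26, Section 3]). For a multi-index $\gamma$ of order $j\le k$, take the forward difference quotient of order $\gamma$ and step $h$ of $a\mapsto\sigma(\langle a,x\rangle+b)$ at $a=0$. As $h\to0$, it converges to $\sigma^{(j)}(b)x^\gamma$, uniformly on $B^d$. Together these quotients use only the $\binom{d+k}{d}$ units with $a=h\gamma$ and $\gamma$ of order at most $k$. So these units approximate $P$ within $\eta$.

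For a general sigmoid, write $P$ as a sum of at most $kd^k$ monomials in $x-x^*$, with coefficients bounded independently of $d$ and $m$. By polarization, each monomial is a combination of at most $2^k$ powers $\langle a,x-x^*\rangle^j$, with $|a|\le k$ and coefficients of modulus at most $1$.

Let $\varphi$ be a Lipschitz function on an interval, and let $y_i$ be a grid of step $h$. For large $\lambda$, the function
$$\varphi(y_0)+\sum_i(\varphi(y_i)-\varphi(y_{i-1}))\,\sigma(\lambda(y-y_i))$$
is within $(3+\|\sigma\|)\operatorname{Lip}(\varphi)h$ of $\varphi$, because at most one node is closer than $h/2$ to $y$. Apply this to each power, with $h$ of order $d^{-k}$. Then $P$ is approximated within $\eta$ by $C'd^{2k}$ units.

In both cases we have a network $G_0$ with $\|F-G_0\|\le2\eta$. Let $u^*$ be the centre of a ball of radius $\rho$ in $U$, and put $\lambda=2\eta/(2\eta+\rho)$. The network
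$$G:=(1-\lambda)G_0+\lambda u^*=(1-\lambda)F+\lambda\Big(u^*+\frac\rho{2\eta}(G_0-F)\Big)$$
takes values in $U$. It satisfies $\|F-G\|\le2\eta+2\lambda\le6\eta/\rho$. □

### A.3 Lower bounds

Warren's theorem [29] states that $K$ real polynomials of degree at most $D$ in $p\le K$ variables take at most $(4eDK/p)^p$ sign patterns in $\{\pm1\}^K$. Hence, for any $p$, if they take at least $2^{K/2}$ patterns, then
$$K\le Cp\ln(2D).\tag{10}$$
In the next lemma, the reduction of ridge functions to ridge polynomials follows the strategy of Maiorov [20]. The substitution in part (c) is that of [6, 21].

**Lemma A.2** *Let $x_1,\dots,x_K\in B^d$ and $\eta>0$. In (a) and (b), suppose that for each $\tau\in\{\pm1\}^K$ there are a function $F_\tau:B^d\to\mathbb R$ with $\tau_iF_\tau(x_i)\ge\eta$ for all $i$, and a network $G_\tau$ with $n$ units.*

*(a) If each $F_\tau$ is $\Lambda\eta$-Lipschitz, $\Lambda\ge1$, and $\|F_\tau-G_\tau\|\le\eta/4$, then $K\le Cnd\Lambda\ln(2d\Lambda)$.*

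*(b) If each $F_\tau$ is a polynomial of degree at most $k$, $k\ge1$, and $\|F_\tau-G_\tau\|\le3^{-k-2}\eta$, then $K\le Cndk\ln(2dk)$.*

*(c) If the $x_i$ lie in $\ell^{-1}\mathbb Z^d$ for an integer $\ell\ge1$, and logistic networks with $n$ units take at least $2^{K/2}$ sign patterns on them, then $K\le Cnd\ln(2nd\ell)$.*

**Proof.** Regard functions on $B^d$ as functions of $y'$ on $S^d$. Let $T$ be convolution with the kernel of Lemma A.1 for $r=1$. It is a contraction in the supremum norm.

The image of a unit $\sigma(\langle a,y'\rangle+b)$ under $T$ is a spherical polynomial of degree at most $D=(d+1)\ell$. It is invariant under the orthogonal maps that fix $(a,0)$, so it is a univariate polynomial of degree at most $D$ in $\langle a,y'\rangle$. The same holds for every operator $S$ that is a polynomial in $T$ without constant term. Thus, for each network $G$,
$$SG(\hat x_i)=\sum_{j=1}^np_j(\langle a_j,x_i\rangle),\qquad\deg p_j\le D.$$
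The right-hand side is a polynomial of degree at most $D+1$ in the $a_j$ and the coefficients of the $p_j$, which are $n(d+D+1)$ variables. If $\|SG_\tau-F_\tau\|<\eta$ for all $\tau$, then all sign patterns occur, and (10) gives $K\le Cnd\ell\ln(2d\ell)$.

For (a), take $S=T$ and $\ell=\lceil320\Lambda\rceil$. Then $\|TF_\tau-F_\tau\|\le\eta/4$, so $\|TG_\tau-F_\tau\|\le\eta/2$.

For (b), take $\ell=160k$. By the Funk–Hecke formula, $T$ multiplies spherical harmonics of degree $j$ by $\lambda_j=\mathbb EP_j(\cos\theta)$. Here $P_j$ is the Gegenbauer polynomial normalized by $P_j(1)=1=\max_{[-1,1]}|P_j|$. Bernstein's inequality gives $|1-P_j(\cos\theta)|\le j\theta$, so $\lambda_j\ge1/2$ for $j\le k$. The operator
$$S=I-\prod_{j=0}^k(I-T/\lambda_j)$$
fixes $F_\tau$ and has norm at most $1+3^{k+1}<3^{k+2}$. Hence $\|SG_\tau-F_\tau\|<\eta$.

For (c), use as variables the $c_j$, the numbers $e^{-b_j}$, and the numbers $e^{-a_{jl}/\ell}$. There are $n(d+2)+1$ of them. At a lattice point of $B^d$, each unit is a ratio of polynomials of degree at most $2d\ell+1$ in these variables, with a positive denominator. Clear the denominators and apply (10). □

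All the lower bounds in this subsection use the following *test problems*. Let $X_t=B^d$, $U_t=[-1,1]$, $f_t(x,u,\xi)=x$, $h_N=|x|^2/2$, and
$$h_0=\tfrac12(|x|^2+u^2)-\psi(x,u),\qquad h_t=\tfrac12(|x|^2+u^2)\quad(0<t<N),$$
where $\psi\in\mathcal C^s$ satisfies
$$[\psi]_k\le\frac{w_k}{4w_2},\qquad1\le k\le s.\tag{11}$$
Then $\frac12I\preceq\nabla^2h_0\preceq\frac32I$ and $|\partial_u\psi|\le1/4$. So the minimizer $F=g_0^\circ$ is interior, and Assumption 3.1 holds. By (3), any admissible controls with $\tilde g_0=G$ satisfy
$$\tilde J_0(x)-J_0^\circ(x)\ge\tfrac14|G(x)-F(x)|^2.\tag{12}$$
In particular, a loss at most $\varepsilon$ forces $\|G-F\|\le2\sqrt\varepsilon$. If $\psi(x,u)=uF(x)$, then the minimizer is this function $F$.

**Proof of Theorem 4.1 (b,c).** Put $\eta=12\sqrt\varepsilon$, and define $\delta$ by $\delta^{s-1}=2^{2s+5}w_2\eta$. Then $1\le\delta H\le C$. If $\delta>1$, then $H\le C$, and both bounds are trivial for small $c$. So let $\delta\le1$.

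Put $\ell=\lceil\sqrt d/\delta\rceil$, and let $x_1,\dots,x_K$ be a maximal $2\delta$-separated subset of $B^d\cap\ell^{-1}\mathbb Z^d$. Rounding coordinates towards zero shows that the balls of radius $3\delta$ about these points cover $B^d$. Thus $K\ge(3\delta)^{-d}$. Define
$$b(z,y)=y\,(1-|z|^2-y^2)_+^{s+1},\qquad\psi_\tau(x,u)=\eta\delta\sum_i\tau_i\,b\Big(\frac{x-x_i}\delta,\frac u\delta\Big).$$
Leibniz's rule gives $[b]_k\le\binom{2s+3}{k}$ for $k\le s$. The supports of the summands have disjoint interiors, so
$$[\psi_\tau]_k\le\eta\,\delta^{1-k}\binom{2s+3}{k}\le\frac1{4w_2}.$$
Hence (11) holds.

Since $\partial_uh_0(x_i,0)=-\eta\tau_i$, the minimizer satisfies $\tau_iF_\tau(x_i)\ge2\eta/3=8\sqrt\varepsilon$. Implicit differentiation gives $|\nabla F_\tau|\le4[\psi_\tau]_2\le Cs^2\eta/\delta$.

Suppose that $n$ units suffice for all these problems. Lemma A.2 (a), with margin $8\sqrt\varepsilon$ and $\Lambda=Cs^2/\delta$, yields
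$$(3\delta)^{-d}\le Cn\,d^2s^3\delta^{-1}\ln(eH).$$
This proves (c). For (b), we may assume $n\le H^d$. The networks take all sign patterns, so Lemma A.2 (c) gives $(3\delta)^{-d}\le Cnd^2\ln(eH)$, as required. □

**Proof of Theorem 4.2 (b).** We use [15, Theorem 1.3.5]: if $a_0\ge a_1\ge\dots>0$ have finite sum $a$, there is a nonnegative $\chi\in\mathcal C^\infty(\mathbb R)$, supported in $[0,a]$, with integral $1$ and $|\chi^{(k)}|\le2^k/(a_0\cdots a_k)$.

Take $a_j=\min\{a_0,2w_{j-1}/(jw_j)\}$ for $j\ge1$. Since $w$ is not quasi-analytic, a small $a_0$ gives $a\le1/10$, and only finitely many terms are truncated. After translating and normalizing $\chi$, we have
$$\chi(1)=1,\qquad\operatorname{supp}\chi\subset[0.9,1.1],\qquad[\chi]_k\le Aw_k\quad(k\ge0),$$
where $A\ge1$ depends only on $w$.

Choose a maximal family of unit vectors $x_1,\dots,x_K\in\mathbb R^d$ with pairwise inner products at most $1/2$. The caps $\{\langle x,x_i\rangle\ge1/2\}$ cover the unit sphere, and each has normalized measure at most $e^{-d/8}$ [1, Lemma 2.2]. Hence $K\ge e^{d/8}$.

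For $i\ne j$ we have $|x_i+x_j|\le\sqrt3<1.8$. The functions $\chi(\langle x,x_i\rangle)$ therefore have disjoint supports in $B^d$. Put
$$F_\tau(x)=\eta\sum_i\tau_i\chi(\langle x,x_i\rangle),\qquad\eta=\frac1{8Aw_2}.\tag{13}$$
Then $[uF_\tau]_k\le[F_\tau]_k+[F_\tau]_{k-1}\le2\eta Aw_k$, so $\psi=uF_\tau$ satisfies (11) for all $k$. Moreover, $F_\tau(x_i)=\eta\tau_i$, and $F_\tau$ is $A\eta$-Lipschitz. For $\varepsilon\le\eta^2/64$, Lemma A.2 (a) gives $e^{d/8}\le Cnd\ln(2d)$. Thus $n\ge ce^{d/9}$. □

**Proof of the lower bound in Theorem 4.2 (c).** We use Lagrange interpolation on a simplex, with an estimate of the type in [8]. Put $y_i=x_i^2$ for the coordinates $i=1,\dots,d$, and $y_0=1-\sum_{i\ge1}y_i$. For nonnegative integers $\gamma_0,\dots,\gamma_d$ with sum $k$, let
$$p_\gamma(x)=\prod_{i=0}^d\binom{ky_i}{\gamma_i},\qquad x^{(\gamma)}=\big(\sqrt{\gamma_i/k}\big)_{i=1}^d\in B^d.$$
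There are $K=\binom{d+k}{d}$ such $\gamma$. Each $p_\gamma$ has degree at most $2k$, equals $1$ at $x^{(\gamma)}$, and vanishes at the other nodes.

For $x\in\mathbb C^d$ with $|x|\le2$, we have $Y:=\sum_{i=0}^d|y_i|\le9$. Vandermonde's identity gives
$$\sum_\gamma|p_\gamma(x)|\le\sum_\gamma\prod_i\binom{k|y_i|+\gamma_i-1}{\gamma_i}=\binom{kY+k-1}{k}\le(10e)^k.$$
Let $\eta=(10e)^{-k}/8$, $F_\tau=\eta\sum_\gamma\tau_\gamma p_\gamma$ and $\psi=uF_\tau$. By Cauchy's estimate on complex lines, every $j$-th derivative of $\psi$ in a real unit direction is at most $j!/4$ in modulus on $B^d\times[-1,1]$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal [2]. Hence (11) holds.

Let $k$ be the largest integer with $2\sqrt\varepsilon\le3^{-2k-2}\eta$. For small $\varepsilon_0$ we have $k\ge\max\{2,ck_\varepsilon\}$. Lemma A.2 (b) gives $K\le Cndk\ln(2dk)$.

Put $b=\max\{d,k\}$. If $\min\{d,k\}\ge4$, then $K\ge b^4/24$. Otherwise $K\ge b^2/2$ and $dk\le3b$. In both cases $dk\le5\sqrt K$, so $n\ge c\sqrt K/\ln K$. Since $K\ge k$, this is at least $K^{1/3}$ for small $\varepsilon_0$. Conclude by (6). □

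### A.4 Problems without nondegeneracy

**Proof of Theorem 4.3.** Let $d=2p$ and $U_0=U_1=[-2,2]$, and let $\xi_0,\xi_1$ be uniform on $[-1,1]^{d-1}$. Take
$$X_0=B^p\times B^p,\qquad X_1=[-\tfrac12,\tfrac12]\times[-1,1]^{d-1},\qquad X_2=[-1,1]^d.$$
Write the initial state as $x=(y,z)$, and the later states as $(a,b)\in\mathbb R\times\mathbb R^{d-1}$. Define
$$f_0=(u/4,\xi_0),\qquad f_1=(au,b),\qquad h_1=u^2,\qquad h_2=(a-1)^2+|b|^2,$$
$$h_0=|x|^2-\frac1{1+u^2/16}+\mu\Big(\frac{u^4}4-\langle y,z\rangle u\Big).$$
The function $-1/(1+a^2)$ is strongly convex on $[-\frac12,\frac12]$, so $h_0$ is strongly convex for small $\mu>0$. Direct minimization gives
$$g_1^\circ=\frac a{1+a^2},\qquad J_1^\circ=\frac1{1+a^2}+|b|^2.$$
Note that $J_1^\circ$ is not convex. It follows that
$$Q_0=|x|^2+\mu(u^4/4-\langle y,z\rangle u)+\text{const}.$$
Thus $g_0^\circ=\varphi(\langle y,z\rangle)$, where $\varphi$ is the real cube root. Both optimal control functions are continuous and interior, and all the hypotheses of [12] hold.

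Writing $g=g_0^\circ(x)$ and $u=g+\Delta$, we find
$$Q_0(x,u)-J_0^\circ(x)=\frac\mu4\Delta^2(\Delta^2+4\Delta g+6g^2)\ge\frac\mu{12}\Delta^4.$$
By (3), a loss $O(n^{-\gamma})$ would give networks $G_n$ with $\|G_n-g_0^\circ\|=O(n^{-\gamma/4})$.

To exclude this, we use the product of spheres as in Daniely [9], together with a rank argument; rank tests for ridge functions also appear in [10]. Regard functions of $(y,z)\in S^{p-1}\times S^{p-1}$ as kernels of operators on $L^2(S^{p-1})$, with normalized measure. Compress these operators to the spherical harmonics of degree $j\ge1$, a space of dimension $D_j\asymp j^{p-2}$.

A unit $\sigma(\langle a',y\rangle+\langle a'',z\rangle+b')$ is invariant under the orthogonal maps of $y$ that fix $a'$. Its compression therefore has rank at most one, while constants compress to zero. By the Funk–Hecke formula, $g_0^\circ$ compresses to $\hat\varphi_jD_j^{-1/2}I$. Here $\hat\varphi_j$ is the $j$-th coefficient of $\varphi$ in the orthonormal Gegenbauer basis for the normalized weight $(1-\zeta^2)^{(p-3)/2}$. Comparing Hilbert–Schmidt norms for $n=\lfloor D_j/2\rfloor$ gives
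$$\|G_n-g_0^\circ\|^2\ge\hat\varphi_j^2\,\frac{D_j-n}{D_j}\ge\frac{\hat\varphi_j^2}2.$$
Hence $\hat\varphi_j=O(j^{-\gamma(p-2)/4})$, and $\gamma(p-2)/4>2$ by assumption. On $[-\frac12,\frac12]$, the orthonormal Gegenbauer polynomials are $O(1)$ and their derivatives are $O(j)$. So the expansion of $\varphi$ converges there in $\mathcal C^1$. This is impossible for the cube root. □

**Proof of Theorem 4.4.** (a) Fix $\eta\in(0,1)$. By backward induction in (2), each $Q_t$ is $C$-Lipschitz. Choose an $\eta$-net $u_{t,1},\dots,u_{t,K}$ of $U_t$ with $K=\lceil(3/\eta)^m\rceil$, allowing repetitions. For $q\in\mathbb R^K$ and $\beta>0$, put
$$S_\beta(q)=-\frac1\beta\ln\sum_ie^{-\beta q_i},\qquad\pi_i^\beta(q)=\partial_iS_\beta(q)=\frac{e^{-\beta q_i}}{\sum_je^{-\beta q_j}}.$$
On the complex tube $\max_j|\operatorname{Im}q_j|\le1/\beta$, we have $|\pi_i^\beta|\le1/\cos1$. By Cauchy's estimates, $S_\beta$ and $\pi^\beta$ belong to $\mathcal C^\infty(w,R_{\beta,K})$ for some $R_{\beta,K}$.

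Take $\beta=\eta^{-1}\ln K$ and $V_N=h_N$. Define recursively
$$q_{t,i}(x)=\mathbb E\{h_t(x,u_{t,i},\xi_t)+V_{t+1}(f_t(x,u_{t,i},\xi_t))\},\qquad V_t=S_\beta(q_t).$$
Since $0\le\min_iq_i-S_\beta(q)\le\eta$, backward induction gives
$$\|V_t-J_t^\circ\|\le C\eta,\qquad\|q_{t,i}-Q_t(\cdot,u_{t,i})\|\le C\eta.\tag{14}$$

Put $\delta=\eta^2/K^2$ and $\beta'=\delta^{-1}\ln(K/\eta)$. For $\theta\in[0,\eta]^K$, let
$$F_t^\theta(x)=\sum_i\pi_i^{\beta'}(q_t(x)+\theta)\,u_{t,i}\in U_t.$$
By (9), all the $V_t$, $q_t$ and $F_t^\theta$ belong to $\mathcal C^s(w,R')$. The constant $R'$ depends on $\eta,m,N,L$, but not on $d$, $s$ or $\theta$. Lemmas 4.1 (b) and 4.2 therefore provide $k=k(\eta,m)$ and, when $s\ge k$, admissible networks $G_t^\theta$ of the stated sizes with $\|G_t^\theta-F_t^\theta\|\le\eta$.

Call $x$ *good* for $\theta$ if the numbers $q_{t,i}(x)+\theta_i$ are pairwise more than $\delta$ apart. At a good point, $\pi^{\beta'}$ gives weight at least $1-Ke^{-\beta'\delta}=1-\eta$ to the minimizing index $i$. Then $|G_t^\theta(x)-u_{t,i}|\le3\eta$, and (14) yields
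$$Q_t(x,G_t^\theta(x))-J_t^\circ(x)\le C\eta.$$
At any other point, this difference is at most $C$.

We choose the shifts forwards in time. The law $\nu_t$ of $\tilde x_t$ is determined by $\nu$ and by the networks already chosen. If $\theta$ is uniform on $[0,\eta]^K$, a fixed $x$ fails to be good with probability at most $K^2\delta/\eta=\eta$. By Fubini's theorem, there is $\theta$ whose good set has $\nu_t$-measure at least $1-\eta$. Set $\tilde g_t=G_t^\theta$. Integrating (3) now gives $\int(\tilde J_0-J_0^\circ)\,d\nu\le C\eta$, and it suffices to take $\eta$ small.

(b) Use the test problems given by (13). Round the points $x_i$ towards zero to points $x_i'\in\ell^{-1}\mathbb Z^d$, with $\ell=\lceil2A\sqrt d\rceil$. Then $\tau_iF_\tau(x_i')\ge\eta/2$. Let $\nu$ be uniform on these points, and let $\varepsilon\le\eta^2/160$.

Suppose that $n$ logistic units achieve (7) for every $\tau$. By (12) and Markov's inequality, the first-stage network has the sign $\tau_i$ at $x_i'$ for at least $9K/10$ indices. A small change of $c_0$ removes any zero values without altering these signs.

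A Hamming ball of radius $K/10$ contains at most $2^{K/2}$ sign vectors. The networks therefore take at least $2^{K/2}$ patterns. Lemma A.2 (c) gives $e^{d/8}\le Cnd\ln(2nd\ell)$, whence $n\ge ce^{d/9}$. □
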